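# Prediction of Infinite Words with Stack Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** A predictor masters an infinite word if it guesses each symbol before reading it and is wrong only finitely often. Smith showed that a single deterministic stack automaton can master all purely periodic words over a given alphabet, and left open the cases of ultimately periodic and multilinear words. We settle both cases by determining exactly which sets of words one such automaton can master. A multilinear word consists of blocks whose lengths increase by a constant, and we call the least possible constant its slope. We prove that a set of infinite words over a finite alphabet is mastered by one deterministic stack automaton if and only if its members are multilinear and their slopes are bounded. In particular, one automaton masters all ultimately periodic words, but over two or more letters none masters all multilinear words.

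## 1 Introduction

A learner searching for a law in its data may have to cope with early observations that do not obey the law. The simplest instance is a sequence that becomes periodic after an arbitrary initial string. Nothing announces where the initial string ends, so anything the learner has memorized may turn out to be useless.

This is a real obstacle when access to memory is restricted. A stack automaton can record a piece of its input and compare it with later input as often as it likes. If the input is purely periodic, the automaton can wait for the recorded piece to come around again and then lengthen it. If the input is only ultimately periodic, the piece may never return. The usual remedy is to give up after a deadline and allow more time on the next attempt. But a stack automaton has a single stack head, with which it must both compare and count, and it has no operation for copying a counter.

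We show that the obstacle can be overcome, and then find the exact limit of what stack automata can predict.

### 1.1 Our contributions

We use the model of Smith [11], in which a deterministic stack automaton (DSA) reads an infinite word from left to right and guesses each symbol in advance. Smith proved that one DSA masters every purely periodic word, and that a word mastered by a DSA must be multilinear [11, Theorems 3 and 4]. His table of results has two open entries for DSAs, for ultimately periodic words and for multilinear words. His conclusion singles out the first as an open question.

A multilinear word can be written as $q\prod_{n\ge0}p_1s_1^n\cdots p_ms_m^n$. We define its **slope** as the least value of $|s_1|+\dots+|s_m|$ over all such expressions. For any finite alphabet, we prove the following.

- One DSA masters every ultimately periodic word (Theorem 1).
- The words mastered by any one DSA have bounded slope (Theorem 2).
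- For each $g$, one DSA masters every multilinear word of slope at most $g$, however long $q$ and the $p_i$ are (Theorem 3).

Thus bounded slope is necessary and sufficient for a set of words to be mastered by a DSA. For example, every DSA fails on $\prod_{n\ge0}\mathtt{b}\mathtt{a}^{kn}$ for all sufficiently large $k$. Table 1 summarizes the situation.

| one predictor for all words that are: | purely periodic | ultimately periodic | of slope $\le g$ ($g$ fixed) | multilinear |
|---|---|---|---|---|
| finite automaton | × | × | × | × |
| pushdown automaton | × | × | × | × |
| stack automaton | ✓ | ✓ (Theorem 1) | ✓ (Theorem 3) | × (Corollary 1) |

**Table 1:** Deterministic predictors with one input head, over at least two letters. Entries without a reference follow from [11].

### 1.2 Related work

Stack automata with one-way input were studied in [4]. The work closest to ours is Smith's. In [9] he characterizes the infinite words determined by one-way stack automata as the multilinear words. There the automaton may depend on the word. In [11] he asks for one automaton that predicts a whole class, and he masters the ultimately periodic and multilinear words using finite automata with several input heads (sensing heads in the multilinear case). We know of no later work resolving either of the two DSA questions.

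Several of our tools have earlier sources. The idea of lengthening a stored string by one symbol when it reappears is from [11, Algorithm 1]. We run many instances of it in a manner reminiscent of finite-injury priority arguments [12]. Theorem 2 is a uniform strengthening of [11, Theorem 4]. Its proof uses Shepherdson's transition tables [8], applied to stacks as in [6], and a pumping argument of the kind known for two-way transducers (see [10]). Theorem 3 uses Gold's identification by enumeration [5] and a variant of the normal form in [11, Theorem 7]. The new difficulty there is to carry out the enumeration on a stack. We prove all of these ingredients in the forms we need.

Other work measures prediction differently. The limiting error frequency of finite-state predictors is studied in [3]. Cifuentes et al. [1] show that counters do not improve this frequency, while a pushdown store can. Cruz et al. [2] study gambling by multihead finite automata. Kosoy [7] gives efficient predictors with mistake bounds for highly repetitive sequences, without restricting the predictor to a class of automata.

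### 1.3 Outline of paper

Section 2 fixes notation. Section 3 treats ultimately periodic words. Section 4 states the two bounds for multilinear words and derives the characterization, and Section 5 lists some remaining questions. The two proofs sketched in Section 4 are given in full in Appendices A and B.

## 2 Preliminaries

### 2.1 Words

Throughout, $A$ is a finite alphabet and $\lambda$ is the empty string. We write $\alpha[i]$ for the $i$th symbol of $\alpha$, counting from 1, and $\alpha[i..j]$ for $\alpha[i]\cdots\alpha[j]$. For $y\ne\lambda$, the word $y^\omega$ is **purely periodic** and $xy^\omega$ is **ultimately periodic**.

An infinite word is **multilinear** if it can be written as

$$q\prod_{n\ge0}p_1s_1^n\,p_2s_2^n\cdots p_ms_m^n \tag{1}$$

for some strings $q,p_i,s_i$, which may be empty. This agrees with the definition in [11], whose factors have the form $r^{an+b}=r^b(r^a)^n$. The $n$th term of the product is **block** $n$.

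The **slope** of a multilinear word is the minimum of $\sum_i|s_i|$ over its representations (1). The words of slope 0 are exactly the ultimately periodic words.

### 2.2 Predictors

A **DSA predictor** [11] has a finite set $Q$ of states, a one-way input head, and a stack over a finite alphabet with a stack head. It starts on a marker to the left of its input $\alpha\in A^\omega$, with only an unremovable bottom marker on the stack.

Each transition is determined by the state, the two scanned symbols, and whether the stack head is at the top. In a transition the predictor does three things.

1. It changes state.
2. It either leaves the input head in place, or guesses the next input symbol and moves onto it.
3. It leaves the stack alone, moves the stack head one cell up or down within the stack, or pushes or pops a symbol. Pushing and popping are allowed only at the top, and leave the head at the top.

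The predictor **masters** $\alpha$ if it makes infinitely many guesses and only finitely many are wrong. It masters a set of words if it masters each member.

To **read** a symbol means to guess it and move onto it. A DSA can scan its stack without reading any input. It can also read one input symbol for each stack cell of a given kind, by walking over those cells.

## 3 Prediction of ultimately periodic words

Our predictor keeps a list of **frames** on its stack:

$$\#\,w_1\,\bullet^{d_1}\ \#\,w_2\,\bullet^{d_2}\ \cdots\ \#\,w_m\,\bullet^{d_m}.$$

Frame $i$ consists of a string $w_i\in A^*$, which is a candidate for the period, and a **delay** $d_i\ge0$. Frame $m$ is on top.

When the top string fails to appear in the input, the predictor opens a new frame above it. When a lower string appears, the predictor would like to return to that frame and lengthen its string. However, it cannot remember which frame matched while it goes to the top to pop. So it pops just one frame and repeats the comparison on fresh input.

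The delays make this work. A frame increases its delay each time the repeated comparison finds nothing. Eventually the delay causes the comparison to be repeated at the same position modulo the unknown period, and then it must find the same match.

---

**Algorithm 1.** A DSA predictor for ultimately periodic words. The current number of frames is $m$. Unspecified guesses are arbitrary.

```
 1: push a frame with string λ and delay 0
 2: loop
 3:     read d_m symbols
 4:     for i = 1, ..., m−1: read |w_i| symbols and compare them with w_i
 5:     if some w_i matched in line 4 then                     (Drop)
 6:         pop frame m
 7:     else
 8:         read |w_m| symbols and compare them with w_m
 9:         if w_m matched then                                (Extend)
10:             d_m ← 0
11:             read one symbol and append it to w_m
12:             read, guessing w_m w_m w_m ..., until a guess is wrong
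13:         else                                               (Open)
14:             d_m ← d_m + 1
15:             push a frame with string λ and delay 0
16:         interlude
```

---

A DSA can implement this. Only the top of the stack is modified, and line 4 needs only two bits of control. Before comparing a frame, the stack head can check whether another frame lies above it and come back. Comparisons always read the stated number of symbols, even after a mismatch.

For Theorem 1, line 16 does nothing. For later use, we allow an **interlude** to be any terminating computation that leaves the stack unchanged. It may read input.

**Lemma 1.** *Let Algorithm 1 be started at any position of an ultimately periodic word $\alpha$, with arbitrary interludes. Then some execution of line 12 never ends.*

*Proof.* Take $p\ge1$ and $i_0$ such that $\alpha[i+p]=\alpha[i]$ for all $i>i_0$. Call an iteration of the main loop a **round**. Suppose that line 12 always ends, so that there are infinitely many rounds.

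The **origin** of a round is the position of the input head after line 3. A round is **late** if its origin is at least $i_0$. Every Extend or Open round reads at least one symbol, and Drop rounds cannot follow one another forever. Hence all rounds from some point on are late.

Let $H_i=|w_1\cdots w_i|$. Say that frame $i$ **fits** at $z$ if

$$\alpha[z+H_{i-1}+1\,..\,z+H_i]=w_i .$$

This is the condition tested in lines 4 and 8 of a round with origin $z$. For $z\ge i_0$, it depends only on $w_1,\dots,w_i$ and on $z \bmod p$.

*The number of frames is bounded.* Whenever a frame is extended in a late round with origin $z$, label it with $z\bmod p$, replacing any earlier label. After the extension it still fits at $z$, and no lower frame does. The strings of lower frames cannot change while it exists. So at all times a labelled frame fits at its label and no lower frame fits there. It follows that labelled frames present at the same time have distinct labels.

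A newly opened frame has string $\lambda$, which fits everywhere, so in the next round it is either dropped or extended. Thus if there are $m_0$ frames at the start of the first late round, there are never more than $m_0+p+1$ afterward.

Let $\ell$ be the least number such that infinitely many rounds begin with $m=\ell$. From some point on, every round is late and begins with $m\ge\ell$. Consider only these rounds. In them $w_1,\dots,w_{\ell-1}$ are constant and frame $\ell$ is never dropped.

*Frame $\ell$ is extended infinitely often.* Suppose not. Then eventually $w_\ell$ is constant and every round with $m=\ell$ is an Open round. These rounds begin with consecutive values of $d_\ell$. Each of them but the first immediately follows a Drop round with $m=\ell+1$. Choose one, other than the first, that begins with

$$H_\ell+d_\ell\equiv0\pmod p,$$

and let $z$ be the origin of the preceding Drop round.

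That Drop round found a frame $i\le\ell$ fitting at $z$. It read exactly $H_\ell$ symbols after its origin, and it had no interlude. The chosen round therefore has origin $z+H_\ell+d_\ell\equiv z\pmod p$. Frame $i$ fits again, so the chosen round is not an Open round, a contradiction.

Each extension adds one symbol, so some late extension makes $|w_\ell|$ a multiple of $p$. At that moment $w_\ell$ consists of the last $|w_\ell|$ symbols read, all of which lie beyond position $i_0$. The rest of the input is then $w_\ell^\omega$, and line 12 never ends. This contradicts our supposition. □

**Theorem 1.** *For every alphabet $A$, there is a DSA predictor that masters all ultimately periodic words over $A$.*

*Proof.* Run Algorithm 1 with empty interludes. By Lemma 1 it eventually stays in line 12 forever, making only correct guesses. □

## 4 Prediction of multilinear words

We now show that slope determines how far Theorem 1 extends.

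### 4.1 Words of unbounded slope

**Theorem 2.** *For every DSA predictor $M$ there is a number $g$ such that every word mastered by $M$ is multilinear of slope at most $g$.*

*Proof (sketch; see Appendix A).* After its last error, $M$ receives only symbols it has just guessed, so it runs as a generator without input. Its stack at that time may be arbitrarily long, but it influences future pushes and pops only through a table of bounded size.

Unless the output is ultimately periodic, the stack therefore passes through $\sigma,\sigma v,\sigma v^2,\dots$, where $|v|$ is bounded in terms of $M$. Between consecutive stacks of this list, the head crosses the zone $v^n$ a bounded number of times. These crossings produce the factors $s_i^n$ of (1). The arbitrary part $\sigma$ contributes only to $q$ and the $p_i$. □

**Corollary 1.** *Let $a,b\in A$ be distinct. Each DSA predictor masters $\beta_k=\prod_{n\ge0}ba^{kn}$ for only finitely many $k\ge1$. In particular, none masters all multilinear words over $A$.*

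*Proof.* By Theorem 2 it suffices to show that $\beta_k$ has slope at least $k$. Take any representation (1) of $\beta_k$ and put $S=\sum_i|s_i|$. The distances between consecutive $b$'s tend to infinity, so no $s_i$ contains $b$. Hence all blocks contain the same number $\mu\ge1$ of $b$'s.

The prefix ending with block $n$ has length $Sn^2/2+O(n)$ and contains $\mu n+O(1)$ letters $b$. On the other hand, a prefix of $\beta_k$ containing $j$ letters $b$ has length $kj^2/2+O(j)$. Thus $S=k\mu^2\ge k$. □

### 4.2 Words of bounded slope

Fix $g\ge1$ and let $L=g!$. Position $i>L$ of $\alpha$ is a **break** if $\alpha[i]\ne\alpha[i-L]$. Our predictor keeps the last $L$ symbols in its finite control, so it recognizes each break on reading it. Its **default guess** for position $i>L$ is $\alpha[i-L]$, which is wrong exactly at breaks.

A **code** is a string

$$P_1[k_1,c_1]\,P_2[k_2,c_2]\cdots P_r[k_r,c_r]$$

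with $1\le r\le g$, $P_i\in A^*$, $1\le k_i\le g$ and $c_i\in A$. Each bracket is a single symbol, so codes are strings over the finite alphabet $\Gamma=A\cup(\{1,\dots,g\}\times A)$. A code describes a word whose $n$th block consists, for each $i$ in turn, of the string $P_i$, then $k_in$ non-breaks, then a break carrying the symbol $c_i$.

The predictor works in stages. In stage $t$ the stack begins with $\diamond^t$. Above this lie either frames, or a string $u\in\Gamma^*$ followed by some number $\tau$ of tally marks. The **height** $h$ is the number of stack symbols other than tallies and the bottom marker.

---

**Algorithm 2.** A DSA predictor for words of slope at most $g$. Unspecified guesses are default guesses, or arbitrary at the first $L$ positions.

```
loop
    push ◇
    Explore
    run Algorithm 1 above the ◇'s, with Check as its interlude
    pop all frames

procedure Seek:   read up to and including the next break
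procedure Pause:  do Seek h times
procedure Next:   read h symbols; Seek
procedure Align:  Seek; Next

procedure Explore
    Pause
    Try
    if Room then
        for each γ in Γ: push γ; Explore; pop γ

procedure Room
    Align
    read h + t symbols
    Seek, pushing one tally for each symbol read
    do Next L−1 times
    read h symbols
    read τ + |u| symbols; answer ← (none of these is a break)
    pop all tallies and return answer

procedure Try
    return unless u is a code P_1[k_1,c_1]...P_r[k_r,c_r]
    Align
    do r times                                       (an attempt)
        read |P_r| symbols
        Seek, pushing one tally for every k_r non-breaks read
        repeat
            push one tally
            for i = 1, ..., r
                read |P_i| symbols, guessing P_i
                Seek, guessing c_i for its (k_i·τ + 1)th symbol if reached
        until some guess in this iteration was wrong
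        pop all tallies

procedure Check
    Pause; Seek; read h symbols
    read h more symbols; abort Algorithm 1 if none of these is a break
```

---

The quantities $h,t,|u|,|P_i|$ and $\tau$ are counted off by walking over the corresponding stack cells. A plain Seek does not use the stack head, so Pause can perform one Seek per cell. All other counters are bounded in terms of $g$, and the set of codes is regular. The recursion in Explore needs no storage besides $u$, since the popped symbol tells the predictor which symbol to push next. So Algorithm 2 is a DSA predictor.

**Theorem 3.** *For every alphabet $A$ and every $g\ge1$, there is a DSA predictor that masters all multilinear words over $A$ of slope at most $g$.*

*Proof (sketch; see Appendix B).* If the input has finitely many breaks, the default guesses master it. If it is ultimately periodic with infinitely many breaks, then for large $t$ Check never aborts, and Lemma 1 applies.

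Otherwise the breaks come in clusters of bounded width, separated by stretches whose lengths grow linearly. The calls to Pause ensure that a large height $h$ lies between these two scales. Check then aborts every run of Algorithm 1, so $t$ grows without bound.

Room uses two stretches of nearly equal length as rulers to compare $|u|$ with $t$. This keeps each search finite while letting it reach all strings of length at most $t$, once $t$ is large. Eventually Try is called on a correct code. One of its attempts starts at the right place in a block, and it makes no errors once it has measured the block number. □

### 4.3 The characterization

**Theorem 4.** *A set $C\subseteq A^\omega$ is mastered by some DSA predictor if and only if there is a $g$ such that every word in $C$ is multilinear of slope at most $g$.*

*Proof.* Combine Theorems 2 and 3. □

**Corollary 2.** *Given finitely many DSA predictors over $A$, there is one DSA predictor that masters every word mastered by any of them. If $|A|\ge2$, it can be chosen to master strictly more.*

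*Proof.* Take a bound $g$ from Theorem 2 that is valid for all the given predictors, and apply Theorem 3 with $g+1$. If $|A|\ge2$, the resulting predictor also masters $\beta_{g+1}$, whose slope is exactly $g+1$. □

## 5 Conclusion

A single stack automaton can learn the constant parts of a multilinear word, whatever their length, and can recover from any initial string. The total length of the repeated parts is the only quantity limited by its finite control.

Two questions remain. Smith's predictor for purely periodic words never pops, while popping is central to Algorithm 1. Can a nonerasing DSA master all ultimately periodic words? Also, we have made no effort to limit the number of errors. Can one DSA master every word $xy^\omega$ with a number of errors polynomial in $|xy|$?

## A Words of unbounded slope

This appendix proves Theorem 2.

Given $M$, define a stack machine $G$ with no input and with state set $R=Q\times A$. In state $(q,a)$, $G$ acts on the stack as $M$ does in state $q$ when scanning $a$. If $M$ enters $q'$ without moving its input head, $G$ enters $(q',a)$. If $M$ enters $q'$ and guesses $b$, then $G$ outputs $b$ and enters $(q',b)$.

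If $M$ masters $\alpha$, then $G$, started in a suitable configuration, outputs a suffix of $\alpha$. The configuration depends on $\alpha$, but $G$ does not. Put $\kappa=|R|$ and $D=\kappa!$.

A **top moment** is a time at which the stack head is at the top. A **step** is the computation from one top moment to the next. It is either a single transition, or an **excursion**, in which the head moves down and later returns to the top with the stack unchanged. In this appendix stacks are written from bottom to top and include the bottom marker.

**Lemma 2.** *There are constants $N$ and $K$, depending only on $G$, with the following property. Suppose a run of $G$ outputs an infinite word that is not ultimately periodic. Then there are a stack $\sigma$ and a string $v$ with $1\le|v|\le N$ such that the run, after an initial part, consists of phases $0,1,2,\dots$, each with the same number of steps, at most $K$. The $i$th step of phase $n$ starts in a state $r_i$ with stack $\sigma v^ny_i$. The state $r_i$, the string $y_i$, and the first transition of the step do not depend on $n$.*

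*Proof.* For a stack $\sigma$, define a partial function $f_\sigma:R\to R$ as follows. Regard $\sigma$ as the lower part of a taller stack, and start $G$ in state $r$ on the last cell of $\sigma$. Let $f_\sigma(r)$ be the state in which it first reaches the cell above, if it does. Let $f_\lambda$ be nowhere defined. The function $f_{\sigma c}$ is determined by $f_\sigma$ and the symbol $c$.

Call $(f_\sigma,c)$ the **type** of the stack $\sigma c$. Then:

- the type of a stack and a string $y$ determine the type of the stack obtained by pushing $y$;
- the state and type at a top moment determine the next transition and the state at the next top moment.

Let $N$ be the number of pairs consisting of a state and a type.

In the given run no configuration repeats, since otherwise the output would be ultimately periodic. Hence the length of the stack tends to infinity. For each large $j$, let $T_j$ be the last time at which the stack has length $j$. This is a top moment, and the cells then present are never popped.

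Choose $j<j'\le j+N$ such that the state and type agree at $T_j$ and $T_{j'}$. The stacks at these times have the forms $\sigma$ and $\sigma v$, with $|v|=j'-j$. Let phase 0 be the computation between the two times. All its stacks have the form $\sigma y$.

Since $\sigma$ and $\sigma v$ have the same type, the type of $\sigma v^ny$ is independent of $n$ for each $y$. By induction on steps, the computation from $\sigma v^n$ goes through the same states and the same strings $y$ as phase 0. It ends at $\sigma v^{n+1}$ in the state in which it began. This is phase $n$.

Finally, since no cell of $\sigma$ is ever popped, the state and type at $T_j$ determine the whole subsequent sequence of states and strings $y$ at top moments. Phase 0 ends at the last term of this sequence with $|y|=|v|$. So its number of steps is determined by the state, the type and $|v|$. There are at most $N^2$ such triples. Let $K$ be the largest number of steps among the triples that occur in some run. □

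**Lemma 3.** *Let $\sigma$ be a stack and let $v,y$ be strings with $e=|v|\ge1$. Suppose that for every $n$, $G$ makes an excursion when started in state $r$ at the top of $\sigma v^ny$. Then for every sufficiently large $n$ there are strings $x_0,\dots,x_k$ and $z_1,\dots,z_k$, with $k\le\kappa$ and $|z_i|\le D\kappa e$, such that for all $j\ge0$ the excursion on $\sigma v^{n+jD}y$ outputs*

$$x_0z_1^jx_1\cdots z_k^jx_k .$$

*Proof.* By moving one copy of $v$ into $y$, we may assume $y\ne\lambda$. Call the cells of $v^n$ the **zone**. Consider a visit to the zone that begins on a given side in a given state. Compare it with the run on a zone extending infinitely far from that side, stopped if it leaves the zone. Let $X_i$ be the depth of the head in the infinite zone after $i$ transitions, with $X_0=1$.

If $X_i$ is bounded, then for large $n$ the visit never reaches the far side. Since the excursion ends, the visit leaves on the side where it entered. Its output and exit state are independent of $n$.

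If $X_i$ is unbounded, the visit crosses the zone. The pair consisting of the state and $X_i\bmod e$ evolves deterministically in a set of size $\kappa e$. So for some $c\le\kappa e$, the transitions are eventually periodic with period $c$, and $X_{i+c}=X_i+\delta$ for all large $i$. Here $\delta$ is a positive multiple of $e$ with $\delta\le c$. In particular $\delta/e\le\kappa$, so $\delta$ divides $De$.

Let $T(\ell)$ be the first $i$ with $X_i=\ell+1$. For large $\ell$ we have $T(\ell+\delta)=T(\ell)+c$. Hence for large $n$, replacing $n$ by $n+jD$ prolongs the crossing by exactly $jDe/\delta$ periods. The exit state is unchanged. The output has the form $xz^j$, where $|z|\le cDe/\delta\le D\kappa e$.

There are finitely many choices of side and state, so these statements hold for all of them once $n$ is large. Outside the zone, the computation does not depend on the zone's length. By induction on visits, the excursions for $j=0,1,2,\dots$ make the same sequence of visits, with the same outputs between them.

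Every crossing passes through the lowest cell of the zone. An excursion cannot be on that cell twice in the same state, for it would then loop. So there are at most $\kappa$ crossings. □

*Proof of Theorem 2.* Let $M$ master $\alpha$. If $\alpha$ is ultimately periodic, its slope is 0. Otherwise apply Lemma 2 to a run of $G$ that outputs a suffix of $\alpha$. Take $n_0$ such that the conclusion of Lemma 3 holds for all $n\ge n_0$ and for each of the excursions in a phase.

For $j\ge0$, group together the $D$ phases numbered $n_0+jD,\dots,n_0+jD+D-1$. Each group has the same number of steps, at most $DK$. A step that is a single transition has output independent of $j$. Every other step has output of the form in Lemma 3. Taking the output of group $j$ as block $j$ gives a representation (1) of $\alpha$ with

$$\sum_i|s_i|\le DK\cdot\kappa\cdot D\kappa N .$$

This bound depends only on $M$. □

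## B Words of bounded slope

This appendix proves Theorem 3. We give a normal form, then analyze the procedures of Algorithm 2, and finally treat its main loop. As before, $L=g!$.

### B.1 A normal form

**Lemma 4.** *Let $\alpha$ have slope at most $g$ and not be ultimately periodic. Then*

$$\alpha=q'\prod_{n\ge0}\prod_{i=1}^rS_{i,n},\qquad S_{i,n}=P_i\,X_{i,n}\,c_i,\qquad |X_{i,n}|=k_in,$$

*where $1\le r\le g$, $1\le k_i\le g$ and $c_i\in A$. Moreover, there is a constant $B\le\min_i|P_i|$ such that in each $S_{i,n}$ the last position is a break and all other breaks are among the first $B$ positions.*

*Proof.* Take a representation (1) with $\sum|s_i|\le g$. Some $s_i$ is nonempty. By merging adjacent constant factors, and moving an initial part into $q$ if necessary, we may assume that all $s_i$ are nonempty. Then $m\le g$ and each $|s_i|$ divides $L$.

For $n>L$, consider the factor $F_{i,n}=p_is_i^n$ of block $n$. Call its first $|p_i|+L$ symbols its **front**. Neither the front nor the $L$ symbols preceding it depend on $n$, and no position of $F_{i,n}$ after the front is a break. So the breaks of $F_{i,n}$ lie in its front, at offsets independent of $n$.

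Call $i$ **active** if there is such a break. Some index is active, since otherwise $\alpha$ would ultimately have period $L$. Let $i_1<\dots<i_r$ be the active indices, and put $B=L+\max_i|p_i|$.

Cut $\alpha$ just after the first break of each $F_{i_j,n}$ with $n>L$. Let $Y_{j,n}$ be the piece from this cut to the next one. It ends in a break, whose symbol $c_j$ is independent of $n$. Its other breaks lie in what remains of the front of $F_{i_j,n}$, hence among its first $B$ positions.

The length of $Y_{j,n}$ is $k_jn+b_j$ for some integer $b_j$. Here $k_j$ is the sum of the $|s_i|$ taken cyclically from $i_j$ up to, but not including, the next active index. If $r=1$, the sum is over all $i$. Thus $1\le k_j\le g$.

Without its last symbol, $Y_{j,n}$ is a prefix of an infinite word $Z_j$ that is independent of $n$. This word consists of the rest of the front, continued by repeating the front's last $L$ symbols. Choose $n_0>L$ such that $k_jn_0+b_j-1\ge B$ for all $j$, and let $P_j$ be the prefix of $Z_j$ of length $k_jn_0+b_j-1$. Then $S_{j,n}=Y_{j,n_0+n}$ has the required form. □

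We call the factors $S_{i,n}$ **segments**, and we call $u_\alpha=P_1[k_1,c_1]\cdots P_r[k_r,c_r]$ the code of $\alpha$. The predictor is at **offset** $o$ of a segment if it has read everything before the segment and exactly $o$ symbols of it. Offset 0 is the **start** of the segment.

### B.2 The procedures

In this subsection Algorithm 2 runs on a word $\alpha$ in the form of Lemma 4.

**Lemma 5.** *There is an $h_0\ge B$ such that whenever a Pause ends at height $h\ge h_0$, the prefix $q'$ has been read and every segment not yet completely read is longer than $3h$.*

*Proof.* The first Pause occurs at height 1. Each later Pause occurs at a height at most 2 greater than the previous one, as we now check.

- A call of Explore is at most one higher than the preceding Pause.
- The first Check of stage $t$ has height $t+2$, and the preceding Pause has height at least $t$.
- Between consecutive Checks of a stage there are some Drop rounds and then one Extend or Open round, which adds at most two symbols.

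So when a Pause ends at height $h$, each pair $\{h-2j-1,h-2j\}$ with $0\le j<h/2$ contains the height of a completed Pause. Summing, at least $\lfloor h^2/4\rfloor$ breaks have been read.

A segment contains at most $B+1$ breaks, so $\Omega(h^2)$ segments have been read, with a constant depending on $\alpha$. The $j$th segment has length at least $j/r$. Hence all remaining segments have length $\Omega(h^2)$, which exceeds $3h$ for large $h$. □

**Lemma 6.** *The following hold for calls made at height $h\ge h_0$.*

1. *Check aborts Algorithm 1.*
2. *Room returns true if $|u|\le t$, and false if $|u|\ge t+gL$.*
3. *If Try is called with $u=u_\alpha$, the predictor masters $\alpha$.*

*Proof.* Each of these calls begins with, or comes after, a Pause at the same height. By Lemma 5, all the segments involved after that Pause are longer than $3h$. Also $h\ge B$. We use two observations.

- Seek always ends at some offset $o$ with $0\le o\le B$, where the end of a segment counts as the start of the next.
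- From an offset $o$ with $B\le o\le3h$, Seek reads exactly the rest of the segment.

Consequently Align ends at the start of a segment. From the start of a segment, Next reads exactly that segment.

(1) After its Pause and Seek, Check is at an offset $o\le B$. It tests positions $o+h+1,\dots,o+2h$ of the segment. These are greater than $B$ and at most $3h$, so none is a break.

(2) After Align, Room is at the start of a segment $S=S_{i,n}$. Since $B\le h+t\le2h$, it reads exactly this segment and obtains $\tau=|S|-h-t$. It then passes $L-1$ further segments. As $r$ divides $L$, it arrives at the start of $S_{i,n+L/r}$. This segment has length $|S|+\Delta$, where $\Delta=k_iL/r$ satisfies $1\le\Delta\le gL$.

Counted from this point, the positions tested run from $h+1$ to $h+\tau+|u|=|S|-t+|u|$. The first break after position $h$ is at position $|S|+\Delta$. So Room returns true exactly when $|u|<t+\Delta$.

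(3) We have $B\le|P_i|\le h$ for all $i$. So from the start of any segment, reading $|P_i|$ symbols and then performing Seek consumes exactly that segment, whether or not the guesses are correct. An attempt that ends therefore consumes a number of segments congruent to 1 modulo $r$. An attempt that does not end makes no error in its repeat loop, and then $\alpha$ is mastered.

Hence, unless $\alpha$ is mastered in an earlier attempt, one of the $r$ attempts begins at the start of a segment $S_{r,n}$. It reads $P_r$, then $k_rn$ non-breaks and one break, and so it sets $\tau=n$.

The first iteration of its repeat loop has $\tau=n+1$ and reads $S_{1,n+1}\cdots S_{r,n+1}$. It guesses each $P_i$ from the code, each $X_{i,n+1}$ by default, and each $c_i$ at the correct position. All these guesses are right. The same holds for every later iteration. □

### B.3 The main loop

*Proof of Theorem 3.* Let $\alpha$ have slope at most $g$, and suppose that Algorithm 2 does not master it.

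A Seek that never ends makes at most one wrong guess beyond position $L$. A repeat loop of Try with infinitely many iterations makes none. Neither does an endless execution of line 12 of Algorithm 1. Each of these would give mastery, so none occurs. Hence every call of Pause, Room, Try and Check ends, and so does every round of Algorithm 1.

Drop rounds cannot follow one another forever, so a run of Algorithm 1 that is never aborted calls Check infinitely often. Both Check and Explore call Pause. Thus Pause is executed infinitely often, and $\alpha$ has infinitely many breaks.

*Case 1: $\alpha$ is ultimately periodic.* Its set of breaks is infinite and ultimately periodic. So for some $W$, any $W$ consecutive positions include a break. Room returns false whenever $|u|\ge W$, and hence every call of Explore ends.

In a stage $t\ge W$ we have $h\ge W$, so Check never aborts. Therefore some run of Algorithm 1, in stage $W$ at the latest, is never aborted. Its calls to Check end and leave the stack unchanged, so they are interludes. By Lemma 1, some execution of line 12 never ends, a contradiction.

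*Case 2: $\alpha$ is not ultimately periodic.* Lemmas 4–6 apply. By Lemma 6(2), in stage $t$ Room returns false whenever $|u|\ge\max(h_0,t+gL)$. So every call of Explore ends.

We claim that every run of Algorithm 1 is aborted. Consider the list

$$(|w_1|,d_1,\dots,|w_m|,d_m)$$

at its successive calls to Check. Between two such calls, zero or more frames are dropped. Then the top remaining frame either lengthens its string, or keeps its string and increases its delay. Lower frames are unchanged. So the list strictly increases in lexicographic order, and the stacks at these calls are all different.

A run that was never aborted would therefore call Check at arbitrarily large heights. By Lemma 6(1), one of those calls would abort it. This proves the claim.

Thus every stage ends, and the predictor reaches a stage $t\ge\max(h_0,|u_\alpha|)$. Throughout this stage $h\ge h_0$, so by Lemma 6(2) Explore visits every string of length at most $t$. In particular it calls Try with $u=u_\alpha$. By Lemma 6(3), $\alpha$ is mastered, a contradiction. □
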